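# Polynomial Time Approximation Schemes for Multivariate Stochastic Dynamic Programs without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give polynomial time approximation schemes (PTASs) for two classes of stochastic dynamic programs with a state of any fixed dimension. In both, the dynamics are additive, the periods are independent, the distributions are listed explicitly, and all quantities are written in binary. The first class consists of minimization problems with box-shaped action sets whose cost is a monotone Lipschitz aggregate of unimodal costs, and is at least as large as each of them. Neither the costs nor the value functions need be convex or monotone. We require that an action cost grow by at most a constant factor when the action is doubled or postponed. The second class consists of packing problems whose nonnegative rewards are nonincreasing in the resources consumed. We obtain PTASs for capacitated stochastic joint replenishment of a fixed number of items under these growth conditions, and for the ordered adaptive knapsack problem with a fixed number of resources. No capacity is violated. The exponent of the running time is linear in $1/\epsilon$, which is optimal from dimension two on under the Exponential Time Hypothesis.

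## 1 Introduction

**Multivariate dynamic programming.** Consider a system whose state $I_t\in\mathbb Z^d$ evolves by
$$I_{t+1}=I_t+x_t-D_t,\qquad t=1,\dots,T,\tag{1}$$
where $x_t$ is an action and the $D_t$ are independent random vectors. Bellman's recursion minimizes the expected cost, but the number of states is exponential in the input size even for $d=1$.

Halman, Klabjan, Li, Orlin and Simchi-Levi [HKL+14] showed that univariate dynamic programs (DPs) with convex or monotone structure admit fully polynomial time approximation schemes (FPTASs). They identified two obstacles to a multivariate theory. First, bivariate monotone functions need not have succinct approximations, so their method does not extend. Second, the two-dimensional knapsack problem has no FPTAS unless $P=NP$. That problem does have a PTAS [FC84]. It is therefore natural to ask whether nonconvex multivariate *stochastic* DPs have PTASs.

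**Unimodal/Packing DP.** We study two classes. In a *unimodal DP*, each coordinate has an interval of actions, an action cost and a state cost. The coordinates interact through the joint distribution of $D_t$ and through the way their costs are aggregated, for instance by sharing a setup cost. State costs may be discontinuous and may span an exponential range. A single unit of stock in an exponentially unlikely scenario can then decide the value of a policy, so the data cannot simply be scaled and rounded.

In a *packing DP*, actions consume random amounts of $d$ resources. Rewards are arbitrary nonnegative functions that are nonincreasing in the total consumption.

**Earlier work.** The method of $K$-approximation sets originates in [HKM+09]. It was extended to single-item lot-sizing with nondecreasing ordering costs and linear holding, backlogging and disposal costs [HOS12], and to convex DPs with a scalar state and vector actions [HN19]. The latter paper also shows that general bivariate convex costs given by oracles preclude a PTAS.

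For $L^\natural$-convex DPs of fixed dimension, [CDJ14] obtains additive error in pseudo-polynomial time. For a single item with capacities and setup costs, [SZCL14] gives a policy with a constant performance guarantee; even there the optimal policy is irregular [RCT23]. The schemes for adaptive stochastic knapsack in [DGV08, BGK11, LY13] enlarge the capacity. The FPTAS of [HKL+14] for the ordered problem does not, but it is confined to one resource.

**Our results.** Fix $d$.

- Unimodal DP admits a PTAS if action costs grow by at most a constant factor $\rho$ when the action is doubled, and by at most a constant factor $R$ when it is postponed (Theorem 3.1). If $R$ is only polynomially bounded, the scheme runs in quasi-polynomial time. State costs are subject to no growth condition.
- Packing DP admits a PTAS, with no growth condition (Theorem 3.2).
- Both schemes take time $(n/\epsilon)^{O(1/\epsilon)}$ on inputs of size $n$. Already for $d=2$, time $n^{o(1/\epsilon)}$ would refute the Exponential Time Hypothesis (Theorem 3.3).

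**Our approach.** For unimodal DP we do not compress the value function stage by stage. We partition each axis into cells and solve a relaxation in which the controller may move the state within a cell for free. We then show that a genuine trajectory can *shadow* the relaxed one at almost no extra cost.

The two trajectories drift apart, and closing the gap may require an additional setup. We run $k$ shadows in parallel and let them take turns, so that each action of the relaxation finances a correction for only one of them. While a shadow waits, the actions of the relaxation fall into one of polynomially many patterns. For each pattern, the expected damage caused by the gap is bounded by an increment of a *univariate monotone* function. We approximate these functions by the method of [HKL+14], and their breakpoints determine the cells.

Several ingredients are classical: state aggregation [Whi78], averaging over $k$ ways of sacrificing part of a solution [Bak94], treating a few dominant items exactly [FC84], and Whitney's decomposition of the complement of a set. The word "shadowing" is borrowed from dynamical systems.

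**Applications.** The following problems fit our models for fixed $d$. In the first three, the action costs must satisfy the growth conditions. We know of no earlier PTAS for any of them with $d\ge2$ in this generality.

1. *Capacitated stochastic joint replenishment* of $d$ items, with a shared setup cost and arbitrary nondecreasing holding and backlogging costs.
2. *Cash management* of $d$ accounts, with transaction limits and a shared fixed fee.
3. *Stochastic capacity expansion*, where each project supplies $d$ types of capacity.
4. *The ordered adaptive knapsack problem* with $d$ resources, where sizes are revealed after acceptance.
5. *Online resource allocation* with $d$ resources, where requests are revealed before acceptance.

**Organization of the paper.** Section 2 contains two univariate tools, and Section 3 states the models and theorems. Section 4 constructs the shadows and the cells, and Section 5 analyzes them. Sections 6 and 7 give the two schemes. The appendices contain the applications and the hardness proofs.

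## 2 Preliminaries

### 2.1 Notation

Intervals $[a,b]$ consist of integers, $x^+=\max\{x,0\}$, and logarithms have base two. A *step function* on $\mathbb Z$ is constant on each of finitely many intervals that partition $\mathbb Z$, called its *steps*. It is *explicit* if its steps and values are listed. As in [HKL+14], $\tilde\varphi$ is a *$K$-approximation* of $\varphi\ge0$ if $\varphi\le\tilde\varphi\le K\varphi$.

### 2.2 Univariate tools

The first lemma is the form of the method of [HKL+14] that we need.

**Lemma 2.1.** *Let $\varphi$ be obtained from explicit nonnegative nonincreasing step functions by $q$ operations of the forms*
$$\varphi_1+\varphi_2,\qquad \min\{\varphi_1,w\},\qquad y\mapsto E\varphi_1(y-D),\qquad y\mapsto\min_{0\le x\le u}\{c(x)+\varphi_1(y+x)\}.$$
*Here $w\ge0$, the distribution of $D$ is listed, and $c\ge0$ is an explicit step function. Suppose that all positive values that arise lie in $[1/V,V]$. For $0<\theta<1$, a nonincreasing step function that $(1+\theta)$-approximates $\varphi$ can be computed in time polynomial in $q$, $\log V$, $1/\theta$ and the size of the data.*

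*Proof.* Each operation can be performed exactly on explicit step functions in polynomial time. It preserves monotonicity, and it takes $K$-approximations of its arguments to a $K$-approximation of its result. After each operation, round positive values up to powers of $1+\theta/(2q)$. This leaves $O(q\log(2V)/\theta)$ steps, and the accumulated factor is at most $1+\theta$. □

**Lemma 2.2.** *Let $J$ be a finite interval and $\gamma\ge1$ an integer. Given explicit step functions with $M$ steps in total, one can partition $J$ into $O(\gamma M\log(2|J|))$ intervals such that, for each part $[p,p+\omega]$, all the functions are constant on $[p-\gamma\omega,\;p+\omega+\gamma\omega]$. The time is polynomial in $\gamma$ and the size of the data.*

*Proof.* Mark the finite endpoints of all steps and the endpoints of $J$. Let $g(p)$ be the distance from $p$ to the nearest mark. Repeatedly start a part at the first uncovered point $p$, with $\omega=\lfloor (g(p)-1)^+/(\gamma+1)\rfloor$. If $\omega=0$ the requirement is trivial. Otherwise the enlarged part contains no mark.

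The part starting at $p$ has at least $g(p)/(\gamma+1)$ points. The points with $2^i\le g<2^{i+1}$ are covered by $O(M)$ intervals of length $2^i$, so $O(\gamma M)$ parts start among them. Sum over $i$, and add the parts that start at marks. □

## 3 Model statement

Distributions are given by listing their supports and rational probabilities. The input size is $n\ge T$. Cost and reward functions take values in $\mathbb Z_{\ge0}$ and are given by polynomial time oracles.

### 3.1 Unimodal DP

The state follows (1) from a given $I_1$, and $x_t$ is chosen before $D_t$ is seen. The coordinates of one vector $D_t$ may be dependent. We minimize the expected sum over $t$ of
$$F_t\big(c_{t,1}(x_{t,1}),\dots,c_{t,d}(x_{t,d}),\;h_{t,1}(I_{t+1,1}),\dots,h_{t,d}(I_{t+1,d})\big).\tag{2}$$
We denote the optimum by $z^*$.

**Condition 1 (Coordinates).** *The action set in period $t$ is a box $\prod_i[\ell_{t,i},u_{t,i}]$ containing $0$. Each $c_{t,i}$ is defined on $\mathbb Z$, vanishes at $0$, is nonincreasing on $x\le0$, and is nondecreasing on $x\ge0$. Each $h_{t,i}$ is given as a sum $h^\downarrow_{t,i}+h^\uparrow_{t,i}$ of a nonincreasing and a nondecreasing nonnegative function.*

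Every nonnegative unimodal function with a known minimizer has such a decomposition.

**Condition 2 (Coupling).** *For all $v,v'\in\mathbb Z_{\ge0}^{2d}$,*
$$\max_jv_j\le F_t(v)\qquad\text{and}\qquad F_t(v')\le F_t(v)+\sum_j(v'_j-v_j)^+.$$

Sums, maxima and shared setup costs satisfy this condition.

**Condition 3 (Growth).** *There are given numbers $\rho,R\ge1$ such that, for all $i$, all $x\in\mathbb Z$ and all $s\le t$,*
$$c_{t,i}(2x)\le\rho\,c_{t,i}(x)\qquad\text{and}\qquad c_{t,i}(x)\le R\,c_{s,i}(x).$$

Subadditive costs have $\rho=2$. Stationary or discounted costs have $R=1$. Capacities may vary arbitrarily over time.

**Theorem 3.1.** *Suppose Conditions 1–3 hold and $0<\epsilon<1$. A deterministic algorithm computes a number $z\le(1+\epsilon)z^*$ and a policy of expected cost at most $z$, in time*
$$(n/\epsilon)^{O(d^2\rho\log(2R)/\epsilon)}.$$
*The policy makes one random draw at the start, keeps an internal state, and can be executed within the same time bound. In particular, there is a PTAS when $d$, $\rho$ and $R$ are fixed.*

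### 3.2 Packing DP

Here the state is a *load* in $\mathbb Z^d_{\ge0}$, initially zero. In each period the controller observes a signal, independent of the past, and chooses an action from a given finite list. An outcome is then drawn from a distribution that depends only on the period, the signal and the action. The outcome specifies a vector of nonnegative integer *sizes*, which is added to the load. We maximize the expected total reward.

**Condition 4.** *Every list contains a null action, whose sizes are always zero. For each period, signal, action and outcome, the reward is a nonnegative function of the resulting load that is nonincreasing in every coordinate.*

**Theorem 3.2.** *Under Condition 4, for $0<\epsilon<1$, a deterministic policy earning at least $1-\epsilon$ times the optimum can be computed in time $n^{O(d^2/\epsilon)}$.*

### 3.3 Limits

**Theorem 3.3.**

1. *For $d=2$, neither class has an FPTAS unless $P=NP$. Neither has a scheme with running time $n^{o(1/\epsilon)}$ unless the Exponential Time Hypothesis fails. This holds for deterministic instances, with $\rho=R=1$ in the unimodal case.*
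2. *If $d$ is part of the input, unimodal DP with $\rho=R=1$ has no polynomial time constant-factor approximation unless $P=NP$.*
3. *Unless $P=NP$, the optimum of a unimodal DP with $d=2$ cannot be approximated within any factor in polynomial time if we drop the first inequality of Condition 2, or if we allow two-point sets in place of action intervals.*

## 4 Pseudo-trajectories and their shadows

This section and the next concern a single coordinate, so we drop the index $i$. We assume that $c_t$, $h_t^\downarrow$ and $h_t^\uparrow$ satisfy Conditions 1 and 3 and are explicit step functions with at most $N$ steps each.

Let $S_1=\{I_1\}$ and $J_t=S_t+[\ell_t,u_t]$. Let $S_{t+1}$ be the smallest interval containing $J_t-D_t$ for all values of $D_t$. Suppose that each $J_t$ is partitioned into intervals, called *cells*.

A *pseudo-trajectory* starts at $Y_1=I_1$. In period $t$ it chooses an action $x_t\in[\ell_t,u_t]$ and a point $P_t$ in the cell containing $y_t:=Y_t+x_t$. Then $Y_{t+1}=P_t-D_t$. We call $j_t:=P_t-y_t$ its *jump*. The choices made up to period $t$ may depend on any information that is independent of $(D_t,\dots,D_T)$, such as the past of other coordinates. Its cost is
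$$C=E\sum_t\big(c_t(x_t)+h_t(Y_{t+1})\big).$$

A *shadow* is a process $X_1=I_1$, $X_{t+1}=X_t+x'_t-D_t$, whose action $x'_t\in[\ell_t,u_t]$ is chosen after $x_t$ and $P_t$ are known and before $D_t$ is seen. Its *excess* is
$$E\sum_t\Big[\big(c_t(x'_t)-c_t(x_t)\big)^++\big(h_t(X_{t+1})-h_t(Y_{t+1})\big)^+\Big].$$
Savings in one period do not offset losses in another. This is what will allow us to combine coordinates.

**Theorem 4.1 (Shadowing).** *Let $0<\alpha<1$ and $k=\lceil8\rho/\alpha\rceil$, and let $n'$ be the size of the univariate data. In time $(n'/\alpha)^{O(k\log(2R))}$ one can compute cells such that every pseudo-trajectory has $k$ shadows of average excess at most $\alpha C$. The shadows can be computed online within the same time bound.*

Jumps can leave a shadow below or above the pseudo-trajectory. We describe the rule for catching up from below. The rule for the other direction is its mirror image, obtained by negating states, actions and the $D_t$, and using $h^\uparrow$ in place of $h^\downarrow$.

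### 4.1 Two auxiliary functions

Let $H_T(y)=Z_T(y)=Eh_T^\downarrow(y-D_T)$, and for $t<T$ let
$$
\begin{aligned}
H_t(y)&=E\big[h_t^\downarrow(y-D_t)+H_{t+1}(y-D_t+u_{t+1})\big],\\
Z_t(y)&=E\Big[h_t^\downarrow(y-D_t)+\min_{0\le x\le u_{t+1}}\{c_{t+1}(x)+Z_{t+1}(y-D_t+x)\}\Big].
\end{aligned}
$$
Thus $H_t$ is the expected shortage cost if all later actions are at full capacity and are free. The function $Z_t$ is the optimal cost when the actions must be paid for. Both are nonincreasing, and $H_t\le Z_t$ by induction.

Put $\eta=\alpha/(60T)$. Use Lemma 2.1 to fix a nonincreasing $(1+\eta)$-approximation $\tilde H_t$ of each $H_t$. Here and below, $\log V$ is polynomially bounded, because costs are integers and every scenario has probability at least $2^{-\mathrm{poly}(n')}$.

### 4.2 The rotation rule

There are $k$ *colors*, one for each shadow, arranged in a queue. Each color has a *scale* $\delta$ and a *level* $L$, both initially zero. The scale bounds how far its shadow lies below the pseudo-trajectory. The level records the price it may pay to catch up.

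For a color with $\delta>0$, put $r=(T+2)\delta$. Period $t$ is *open* for this color if $x_t+\delta\le u_t$, and *blocked* otherwise. In an open period define
$$\kappa=\big(c_t(x_t+\delta)-c_t(x_t)\big)^+,\qquad \Delta=\tilde H_t(y_t-r)-\tilde H_t(y_t+r)\ge0.$$
These estimate the cost of catching up now and the cost of waiting for the next open period.

> **Algorithm 1: Period $t$ of the rotation rule.**
>
> 1. Each color with $\delta>0$ applies the first of these cases that holds, if any.
>    - (a) The period is open and $\kappa\le\Delta$: it *clears*.
>    - (b) The period is open, $x_t<\delta$ and $c_t(\delta)\le L$: it *clears*.
>    - (c) $x_t\ge\delta$, and either the period is open or $c_t(\delta)>L$: it makes a *request*.
> 2. The requesting color nearest the front, if any, is *served* and moves to the back of the queue. If the period is open for it, it *clears*. Otherwise it sets $L\leftarrow2c_t(\delta)$.
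> 3. Each color that cleared sets $\delta\leftarrow0$.
> 4. Each color with $\delta<T|j_t|$ sets $\delta\leftarrow T|j_t|$ and $L\leftarrow0$.

A color that is updated in Step 4 of period $a$ starts a *phase anchored at $a$*. The phase consists of the periods $a+1,a+2,\dots$, up to and including the first one in which the color clears or starts another phase. Step 1 uses the same $\delta$ throughout the phase. In every period $s$ of the phase except possibly the last, $|j_s|\le\delta/T$.

Run Algorithm 1 and its mirror image, each with its own queue, scales and levels. Both depend only on the pseudo-trajectory. The shadow of a color takes the action $x'_t=x_t+Y_t-X_t$ in two cases:

- $X_t<Y_t$ and the color clears in Algorithm 1;
- $X_t>Y_t$ and the color clears in the mirror image.

Otherwise it takes $x'_t=x_t$.

**Lemma 4.2.** *The actions $x'_t$ are feasible. Let $\delta_t$ be the scale of a color at the end of period $t$. The excess of its shadow is at most*
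$$E\sum_{t:\text{ it clears}}\kappa\;+\;E\sum_t\big[h_t^\downarrow(Y_{t+1}-\delta_t)-h_t^\downarrow(Y_{t+1})\big]\tag{3}$$
*plus the mirror image of this expression.*

*Proof.* If the color clears in period $t$, then $X_t+x'_t\ge y_t$. Only jumps can increase $(Y-X)^+$. At most $T$ jumps have occurred since the last clearing, each of absolute value at most $\delta_t/T$. Hence $Y_{t+1}-X_{t+1}\le\delta_t$, which gives the second term of (3).

If $x'_t>x_t$, the period is open, so $x'_t\le x_t+\delta\le u_t$. Since $c_t$ is unimodal, $c_t(x'_t)\le\max\{c_t(x_t),c_t(x_t+\delta)\}$. This gives the first term. The other direction is symmetric. □

### 4.3 There are few displacements

Write $D_{a:t}=D_a+\dots+D_{t-1}$ and $m=\lceil k(2+\log R)\rceil$.

**Lemma 4.3.** *In time $(2n')^{O(m)}$ one can compute, from the univariate data alone, a nonempty set $\Sigma\subseteq\mathbb Z_{\ge0}$ with the following property. Suppose that $t$ is an open period with $\kappa>0$ in a phase anchored at $a$. Then some $\sigma\in\Sigma$ satisfies*
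$$|y_t-(P_a+\sigma-D_{a:t})|\le r\qquad\text{and}\qquad\kappa\le c_t(\sigma+\delta).\tag{4}$$

*Proof.* The color does not clear in any period $s$ with $a<s<t$. We first bound its requests in these periods.

Each unserved request moves it one place forward in the queue, and it moves backward only when served. So among any $k$ consecutive requests, one is served. A service without clearing occurs only when $c_s(\delta)>L$. The first, say in period $s_0$, sets $L=2c_{s_0}(\delta)>0$, and each later one more than doubles $L$. Condition 3 gives $L\le2Rc_{s_0}(\delta)$ throughout the phase. Thus there are at most $1+\log R$ services and at most $m$ requests.

Let
$$B_s=\{0,u_s\}\cup\{b:\ c_s(b+1)>c_s(b)\}.$$
This set has at most $N+2$ elements, all nonnegative. For $a<s\le t$ we choose $b_s\in B_s$ with $|x_s-b_s|<\delta$, as follows.

- *$s<t$, no request, and $c_s(\delta)\le L$.* An open period would fall under one of (a)–(c), so the period is blocked. Take $b_s=u_s$.
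- *$s<t$, no request, and $c_s(\delta)>L$.* Since (c) does not apply, $x_s<\delta$. If $x_s\le-\delta$, the period would be open with $\kappa=0$, and (a) would apply. Take $b_s=0$.
- *A request, or $s=t$.* If the period is blocked, take $b_s=u_s$. Otherwise $\kappa>0$, by hypothesis for $s=t$ and by the failure of (a) for $s<t$. So there is $b_s\in B_s$ with $x_s\le b_s<x_s+\delta$.

Put $\sigma=\sum_{a<s\le t}b_s$. Since
$$y_t=P_a+\sum_{a<s\le t}x_s+\sum_{a<s<t}j_s-D_{a:t},$$
the distance in (4) is at most $T\delta+\delta\le r$. Also $\kappa>0$ implies $0<x_t+\delta\le b_t+\delta\le\sigma+\delta$. This gives the second inequality.

The number $\sigma$ is determined by the following data:

- the periods $a$ and $t$, and the value $b_t$;
- the vector $(c_s(\delta))_{s\le T}$, which takes at most $TN$ values as $\delta$ varies;
- at most $m$ request periods $s$, each with its $b_s$ and a bit recording whether the color was served.

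Indeed, these data determine $L$ in every period, and hence all the remaining $b_s$. Let $\Sigma$ consist of $0$ and the sums obtained from all choices of such data. There are at most $T^3N(N+2)(1+2T(N+2))^m$ choices. □

### 4.4 The cells

For $a<t$, $\sigma\in\Sigma$, and each value $w$ taken by $c_t$, define the nonincreasing functions
$$\psi_{t,w}=\min\{\tilde H_t,\,(1+1/\eta)w\},\qquad \Psi_{a,t,\sigma,w}(p)=E\,\psi_{t,w}(p+\sigma-D_{a:t}).$$
Put
$$\Lambda=(1+1/\eta)R\rho^{\lceil\log T\rceil},\qquad \theta=\frac{\eta}{T|\Sigma|\Lambda}.$$

For each $a$, use Lemma 2.1 to compute $(1+\theta)$-approximations of $H_a$, $Z_a$ and all the $\Psi_{a,t,\sigma,w}$. Apply Lemma 2.2 to them with $J=J_a$ and $\gamma=2T(T+2)$. The resulting parts are the cells of period $a$. Their number, and the time to compute them, are $(n'/\alpha)^{O(m)}$.

A phase anchored at $a$ has $2r=\gamma|j_a|$, and $|j_a|$ is at most the width of the cell containing $P_a$. Hence each function $\varphi$ among $H_a$, $Z_a$ and the $\Psi_{a,t,\sigma,w}$ satisfies
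$$\varphi(P_a-2r)\le(1+\theta)\,\varphi(P_a+2r).\tag{5}$$
Moreover, $Z_t(y_t)\le(1+\theta)Z_t(P_t)$ in every period.

## 5 The cost of shadowing

We first bound the corrections financed by the queue.

**Lemma 5.1.** *Summed over all $k$ colors, the expected total of $\kappa$ over clearings in Steps 1(b) and 2 is at most $2\rho C$.*

*Proof.* At most one color is served in period $t$, and it has $\delta\le x_t$. If it clears at once, then $\kappa\le c_t(2x_t)\le\rho c_t(x_t)$. Otherwise it sets $L\le2c_t(x_t)$.

A clearing in Step 1(b) of period $s$ has $\kappa\le c_s(2\delta)\le\rho L$. If $L>0$, charge it to the service that set $L$. A clearing ends the phase, so each service is charged at most once. The charge to period $t$ is therefore at most $2\rho c_t(x_t)$. □

All remaining costs will be charged to small multiples of $Z_t$.

**Lemma 5.2.** *For every $t$, $EZ_t(y_t)\le3C$ and $EZ_t(P_t)\le3C$.*

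*Proof.* Use the action $x_{t+1}^+$ in the definition of $Z_t$. By monotonicity,
$$EZ_t(P_t)\le E\big[h_t(Y_{t+1})+c_{t+1}(x_{t+1})+Z_{t+1}(y_{t+1})\big],$$
where the last two terms are absent for $t=T$. Combine this with $Z_s(y_s)\le(1+\theta)Z_s(P_s)$ and iterate. The accumulated factor is at most $(1+\theta)^T\le3$. □

The next lemma makes the error relative, however unlikely the costly scenarios are.

**Lemma 5.3.** *Let $a<t$, $\sigma\in\Sigma$, $\delta\ge1$ and $w=c_t(\sigma+\delta)$. Then $\Psi_{a,t,\sigma,w}(p+\delta)\le\Lambda Z_a(p)$ for every $p$.*

*Proof.* Follow a policy attaining $Z_a(p)$. Let $\xi_{a+1},\dots,\xi_t\ge0$ be its actions, and let $p'=p+\sum_s\xi_s-D_{a:t}$. Then
$$Z_a(p)\ge E\Big[\sum_{a<s\le t}c_s(\xi_s)+Z_t(p')\Big].\tag{6}$$
We compare $\psi:=\psi_{t,w}(p+\delta+\sigma-D_{a:t})$ with the bracket, scenario by scenario.

If $\sum_s\xi_s\le\sigma+\delta$, then $\psi\le\tilde H_t(p')\le2Z_t(p')$. Otherwise some $\xi_s$ exceeds $(\sigma+\delta)/T$, and Condition 3 gives
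$$w\le R\,c_s(\sigma+\delta)\le R\rho^{\lceil\log T\rceil}c_s(\xi_s).$$
Then $\psi\le(1+1/\eta)w\le\Lambda c_s(\xi_s)$. In both cases $\psi$ is at most $\Lambda$ times the bracket in (6). □

**Lemma 5.4.** *For each color, $E\sum_{t\text{ open}}\min\{\kappa,\Delta\}\le9\eta TC$.*

*Proof.* Consider an open period $t$ with $\kappa>0$ in a phase anchored at $a$. Take $\sigma$ from Lemma 4.3, and put $w=c_t(\sigma+\delta)\ge\kappa$.

Suppose first that $\tilde H_t(y_t+r)\ge w/\eta$. Then $\kappa\le2\eta Z_t(y_t)$. By Lemma 5.2, such periods contribute at most $6\eta TC$.

Otherwise $\tilde H_t(y_t+r)$ lies at least $w$ below the cap in $\psi_{t,w}$. Using (4), we get
$$
\begin{aligned}
\min\{\kappa,\Delta\}&\le\psi_{t,w}(y_t-r)-\psi_{t,w}(y_t+r)\\
&\le\psi_{t,w}(P_a-2r+\sigma-D_{a:t})-\psi_{t,w}(P_a+2r+\sigma-D_{a:t}).
\end{aligned}
$$
The last expression is nonnegative for all $t>a$ and $\sigma\in\Sigma$. We may therefore bound the contribution of these periods of the phase by summing it over *all* such pairs, each with $w=c_t(\sigma+\delta)$.

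Condition on everything known just before $D_a$ is drawn. This fixes $P_a$, whether a phase starts, and its scale. By independence, the conditional expectation of the sum is
$$\sum_{t,\sigma}\big[\Psi_{a,t,\sigma,w}(P_a-2r)-\Psi_{a,t,\sigma,w}(P_a+2r)\big].$$
By (5), Lemma 5.3 and $2r\ge\delta$, this is at most $T|\Sigma|\theta\Lambda Z_a(P_a)=\eta Z_a(P_a)$. Summing over $a$ adds at most $3\eta TC$. □

**Lemma 5.5.** *For each color, the second term of (3) is at most*
$$6\eta TC+E\sum_{\substack{t\text{ open}\\ \text{no clearing in }t}}\Delta .$$

*Proof.* Consider a period $s$ with $\delta_s=\delta>0$, and let $a\le s$ be the latest anchor. The color does not clear in $a+1,\dots,s$. Let $t$ be the last open period among these, and put $p=y_t$. If there is none, put $t=a$ and $p=P_a$.

The periods $t+1,\dots,s$ are blocked, and the jumps in periods $a+1,\dots,s$ have absolute value at most $\delta/T$. So $Y_{s+1}$ is within $(T+1)\delta$ of
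$$W_s=p+u_{t+1}+\dots+u_s-D_t-\dots-D_s.$$
The term of period $s$ in (3) is therefore at most $h_s^\downarrow(W_s-r)-h_s^\downarrow(W_s+r)$.

Charge it to the open period or anchor $t$, and enlarge that charge by summing this nonnegative expression over all $s\ge t$. Conditioned on what is known just before $D_t$ is drawn, the charge has expectation $H_t(p-r)-H_t(p+r)$.

For an anchor, this is at most $\eta Z_t(P_t)$ by (5). For an open period, it is at most
$$\Delta+\eta H_t(y_t+r)\le\Delta+\eta Z_t(y_t).$$
Sum over $t$ and apply Lemma 5.2. □

*Proof of Theorem 4.1.* A clearing in Step 1(a) has $\kappa=\min\{\kappa,\Delta\}$. An open period without clearing has $\Delta=\min\{\kappa,\Delta\}$. By Lemmas 5.1, 5.4 and 5.5, the average of (3) over the colors is at most
$$(2\rho/k+15\eta T)\,C\le\alpha C/2.$$
Use the common refinement of the cells for the two directions. Refinement preserves (5), and Lemma 4.2 then bounds the average excess by $\alpha C$. Algorithm 1 evaluates only the explicit functions $c_t$ and $\tilde H_t$, so it runs within the stated time. □

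## 6 A PTAS for Unimodal DP

We return to $d$ coordinates. A cell is now a product of cells of the coordinates. Write $c_t(x)$ and $h_t(I)$ for the vectors of coordinate costs. The *relaxation* is defined by $\hat z_{T+1}=0$ and
$$\hat z_t(Y)=\min_{x,P}\;E\big[F_t\big(c_t(x),h_t(P-D_t)\big)+\hat z_{t+1}(P-D_t)\big],\tag{7}$$
where $x$ ranges over the action box and $P$ over the cell containing $Y+x$.

> **Algorithm 2: PTAS for Unimodal DP.**
>
> 1. Set $\alpha\leftarrow\epsilon/(6d)$. Replace each $c_{t,i}$, $h^\downarrow_{t,i}$ and $h^\uparrow_{t,i}$ by an explicit step function that $(1+\alpha)$-approximates it on the relevant range.
> 2. Compute the cells of Theorem 4.1 for each coordinate.
> 3. Solve (7), and output $z=(1+\epsilon/3)\hat z_1(I_1)$.
> 4. To control the system, draw a color uniformly. Simulate an optimal policy of (7) on the observed $D_t$, and in each coordinate take the action of that color's shadow.

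*Proof of Theorem 3.1.* **Rounding.** All actions and all the intervals $S_t$ lie in some $[-U,U]$ with $\log U$ polynomial in $n$. Extend each cost from this range by constants on both sides. This preserves Conditions 1 and 3.

Replace each positive value $v$ by $\lfloor(1+\alpha)^j\rfloor$, where $j\ge0$ is least with $(1+\alpha)^j\ge v$. The new functions are integer-valued and have $N=\mathrm{poly}(n)/\alpha$ steps, which are found by binary search. They satisfy Conditions 1 and 3 with $2\rho$ and $2R$.

By Condition 2, the arguments of $F_t$ sum to at most $2dF_t$. Rounding therefore multiplies (2) by a factor between $1$ and $1+2d\alpha=1+\epsilon/3$. From now on we use the rounded costs.

**Approximation ratio.** The choice $P=Y+x$ is allowed in (7), so $\hat z_1(I_1)\le(1+\epsilon/3)z^*$.

Under an optimal policy of (7), coordinate $i$ is a pseudo-trajectory, of cost $C_i$ say. The first inequality of Condition 2 gives $\sum_iC_i\le2d\,\hat z_1(I_1)$. By the second inequality, the cost of our policy is at most $\hat z_1(I_1)$ plus the average excesses of the coordinates. By Theorem 4.1 this is at most
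$$\hat z_1(I_1)+\alpha\sum_iC_i\;\le\; z\;\le\;(1+\epsilon/3)^2z^*\;\le\;(1+\epsilon)z^*.$$
Its cost in the original instance is no larger.

**Running time.** Let $G$ bound the number of cells of one coordinate in one period. In (7), the coordinate $Y_i$ matters only through the following questions. For a step $A$ of $c_{t,i}$, intersected with the action interval, and a cell $B$, does $Y_i+A$ meet $B$? Each answer is positive on an interval of values of $Y_i$. Hence $\hat z_t$ is constant on the boxes of a product partition with $O(NG)$ intervals per coordinate.

For fixed $x$, the expectation in (7) is then constant, as a function of $P$, on the boxes of a product partition with $O(nNG)$ intervals per coordinate. Enumerating boxes, steps and cells solves (7) in time $(nNG)^{O(d)}$. All values are multiples of the reciprocal of a common denominator of the scenario probabilities, so they have polynomial length.

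Finally, $G=(n/\epsilon)^{O(k\log(2R))}$ and $k=O(d\rho/\epsilon)$. □

## 7 A PTAS for Packing DP

A simpler rotation suffices here. The difficulty is that we want to make room by omitting a large item, but must decide to omit it before its size is known.

Let $k=\lceil d/\epsilon\rceil$. For each resource we keep a *summary*. It consists of the $k$ largest sizes so far, initially $k$ zeros, and a remainder $b$, initially zero.

When a size arrives, insert it into the list and remove a smallest entry $v$. Let $\mu$ be the smallest remaining entry. Replace $b$ by $b+v$, rounded up to a multiple of $\mu/T$; if $\mu=0$, then $b$ stays zero. The *estimated load* is $\lfloor b\rfloor$ plus the sum of the list.

The value $\mu$ never decreases, so the total rounding error is at most its current value. Thus
$$\text{load}\;\le\;\text{estimated load}\;\le\;\text{load}+\mu.\tag{8}$$
Also $b\le(T+1)\mu$. There are therefore $O((n+1)^kT^2)$ summaries per resource.

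> **Algorithm 3: PTAS for Packing DP.** Solve exactly the DP whose state is the $d$-tuple of summaries and whose rewards are evaluated at the estimated loads. Follow its optimal policy.

*Proof of Theorem 3.2.* The running time is $n^{O(dk)}$. By (8), true rewards are at least estimated rewards. It suffices to exhibit a policy whose expected estimated reward is at least $1-d/k$ times the true optimum. That policy may be randomized and history-dependent, since the DP on summaries does at least as well.

Simulate an optimal policy of the original problem, and call this the *virtual* run. For each resource, store the $k$ largest virtual sizes in slots labeled $1,\dots,k$, initially zero. The *active* slot is the one with the smallest content, with ties broken by label. A new virtual size replaces the content of the active slot if it is larger. The active slot is known before the new size is drawn.

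Draw a label $\lambda$ uniformly at the start. If slot $\lambda$ is active for some resource, *skip* the period: take the null action, and give the virtual run an independent sample of the outcome of its own action. Otherwise take the virtual action and pass on its real outcome.

The virtual run has the correct distribution for every $\lambda$, so it is independent of $\lambda$. Given the whole virtual run, each period is skipped with probability at most $d/k$.

Fix a resource. The content of slot $\lambda$ changes only in skipped periods. Hence the virtual load exceeds the real load by at least that content. The content is at least the $k$th largest virtual size, which is at least the $k$th largest real size $\mu$. By (8), the estimated load never exceeds the virtual load.

Every period that is not skipped therefore earns an estimated reward at least equal to its virtual reward. Skipped periods earn a nonnegative reward, and the claim follows. □

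## 8 Concluding remarks and future research

The absence of succinct approximations for general multivariate functions does not prevent approximation schemes for nonconvex multivariate DPs. In unimodal DP it is enough to approximate univariate monotone functions that measure the harm done by a small error in one coordinate.

We have not removed Condition 3, and we do not know whether it is necessary. The first open case is that of prices that rise by a polynomial factor over the horizon, where our scheme is only quasi-polynomial. Our analysis of unimodal DP also relies on box-shaped action sets. A shared production capacity or transfers between echelons would let a correction in one coordinate disturb another, and would need a multivariate version of Theorem 4.1. Finally, we do not know whether the factor $d^2$ in the exponents can be reduced to $d$.

## Appendix

## A Applications of the model

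### A.1 Logistics and finance

**Joint replenishment.** In period $t$ we may order up to $u_{t,i}$ units of item $i$. The order costs $e_{t,i}(x)$, where $e_{t,i}$ is nondecreasing and subadditive and $e_{t,i}(0)=0$. This covers item setup costs, concave prices and per-item truckload charges. A shared cost $K_t$ is paid if anything is ordered. Unmet demand is backlogged, and holding and backlogging costs are arbitrary nondecreasing functions of $I^+$ and $(-I)^+$.

Let $h^\uparrow_{t,i}$ and $h^\downarrow_{t,i}$ be these two costs. Set $c_{t,i}(x)=K_t\mathbf 1[x\ne0]+e_{t,i}(|x|)$ and
$$F_t(c,h)=\min\{K_t,\max_ic_i\}+\sum_i(c_i-K_t)^++\sum_ih_i.$$
This function is nondecreasing and 1-Lipschitz in each argument, and is at least each argument. So Condition 2 holds. Condition 3 holds with $\rho=2$ whenever $K_t\le RK_s$ and $e_{t,i}\le Re_{s,i}$ for $s\le t$.

**Cash management.** Use the same formulation with $\ell_{t,i}\le0$, demands of either sign, and separate subadditive fees for deposits and withdrawals.

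**Capacity expansion.** Project $t$ is available in period $t$, costs $w_t$, and supplies $u_{t,i}$ units of capacity of type $i$. Requirements change by $D_t$, and each shortfall incurs an arbitrary nondecreasing penalty. Set $\ell_{t,i}=0$, $c_{t,i}(x)=w_t\mathbf 1[x\ne0]$ and $F_t(c,h)=\max_ic_i+\sum_ih_i$. Any nonzero action can be implemented as the full project without increasing the cost. Condition 3 holds with $\rho=1$ if $w_t\le Rw_s$ for $s\le t$.

### A.2 Knapsack-related problems

In the ordered adaptive knapsack problem, the actions are to accept or reject item $t$. The outcome of acceptance is a size vector and a profit, which may be correlated. The reward is the profit if the resulting load is within capacity in every coordinate, and zero otherwise. Condition 4 holds.

In online resource allocation, the signal reveals a menu of options with known sizes and profits, and rewards are defined in the same way. A policy that is about to exceed a capacity can take null actions from then on without losing any reward. The resulting policy never exceeds a capacity.

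## B Hardness results

*Proof of Theorem 3.3.* (1) We use the standard encoding of a subset sum in two coordinates, as in [KS10]. Given nonnegative integers $s_1,\dots,s_T$ and $S$, and $1\le q\le T$, it is NP-hard to decide whether $q$ of the $s_t$ sum to $S$. Under the Exponential Time Hypothesis, this cannot be decided in time $T^{o(q)}$, even for numbers of $O(q\log T)$ bits [PW10].

Let $M$ exceed $S$ and all the $s_t$. Put $v_t=(s_t,M-s_t)$ and $v^*=(S,qM-S)$. Adding the two coordinates shows that each of the following is equivalent to a positive answer:

- some set of at most $q$ of the $v_t$ has sum at least $v^*$;
- some set of at least $q$ of the $v_t$ has sum at most $v^*$.

For unimodal DP, take the capacity expansion instance with supplies $v_t$ and unit prices. Each coordinate that ends below $v^*$ incurs a penalty of $q+1$. The optimum is $q$ if the answer is positive, and at least $q+1$ otherwise. For packing DP, take items of sizes $v_t$ and unit profits, with capacity $v^*$. The optimum is $q$ if the answer is positive, and at most $q-1$ otherwise. In both cases $\epsilon=1/(2q)$ decides the question.

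(2) Given a set cover instance, use one coordinate per element. For each set, use a project of unit price that supplies its incidence vector. An element left uncovered at the end costs $T+1$. The optimum equals the size of a minimum cover, which is NP-hard to approximate within any constant [DS14].

(3) We reduce from Subset Sum, starting at the origin. For the first variant, allow only the action $0$, and let $-D_t$ equal $(0,0)$ or $(s_t,-s_t)$ with equal probability. The only cost is the minimum of the two indicators that the final first coordinate is at least $S$ and that the final second coordinate is at least $-S$. The expected cost is positive exactly when some subset sums to $S$.

For the second variant, use a single coordinate with free actions in $\{0,s_t\}$ and $D_t=0$. Charge $1$ if the final state differs from $S$. The optimum is zero exactly when some subset sums to $S$. An approximation within any factor distinguishes zero from a positive optimum. □
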